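# Continuous-time Reinforcement Learning at an Unknown Control Frequency: Failure of the Greedy Policies and a Sharp Repair of Optimal-PhiBE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous-time reinforcement learning, a policy is computed from transitions in which the action is held for a time $\Delta t$. The system that runs the policy may consult it more often. We ask whether the policy then remains near-optimal. For the greedy policies of two existing frameworks the answer is no. The policy of the discrete-time Bellman equation (Optimal-BE) can have regret of order one, for all small $\Delta t$, when the holding time is shortened by one percent. The policy of Optimal-PhiBE, of any order, can earn the lowest possible return from almost every initial state. This disproves the policy error bound stated for Optimal-PhiBE with degenerate diffusion. We then use the same PhiBE coefficients to construct a different deterministic, memoryless policy. For finitely many actions, bounded Lipschitz data and a large enough discount, its regret is $O(\sqrt{\Delta t})$ simultaneously for all update schedules with gaps at most $\Delta t$, including adversarial schedules and continuous feedback. The rate is sharp, and the diffusion may be controlled and degenerate.

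## 1. Introduction

A controller learned from sampled data involves two clocks. The first records the data, with step $\Delta t$. The second decides when the deployed controller reads the state and updates its action. The second clock is often faster than the first, and it may be irregular or triggered by events.

Zhu, Zhang and Zhang [1] separate these clocks: their data come from held actions, while their policies are evaluated as continuous-time feedback. They compare the Optimal-BE of the sampled Markov decision process with Optimal-PhiBE, a Hamilton–Jacobi–Bellman equation whose coefficients are moments of the observed increments. Their setting suggests the following question.

*Can one compute, from $\Delta t$-transitions alone, a single feedback policy that is near-optimal under every clock at least as fast as that of the data?*

We show that neither greedy policy has this property. Optimal-BE can rely on each action lasting exactly $\Delta t$. Optimal-PhiBE can rely on noise that exists only in its own coefficients. The question nevertheless has a positive answer, and we determine the optimal order of the error for finite action sets.

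### 1.1. Related Work

**1.1.1. Policies learned from discrete-time data.** PhiBE was introduced for policy evaluation in [2] and extended to control in [1]. The policy guarantee of [3] assumes a uniformly elliptic covariance that does not depend on the action. The loss from deploying an entropy-regularized discrete-time policy in continuous time is estimated in [4]. The sensitivity of Q-learning to the time step is studied in [5]. That effect concerns learning, whereas our counterexamples concern exact solutions.

**1.1.2. Piecewise constant controls.** For a known model and one uniform grid of step $\tau$, Krylov [6] bounded the loss from holding actions by $O(\tau^{1/6})$. Jakobsen, Picarelli and Reisinger [7] obtained $O(\tau^{1/4})$, the best published bound that we know for degenerate diffusions with Lipschitz data. These results allow compact action sets, but they do not cover running the policy on another grid. Our bound for large action sets uses the mollification argument of Barles and Jakobsen [8] for switching systems.

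**1.1.3. Universal feedback.** For deterministic systems, feedbacks that work on all fine partitions go back to Krasovskii and Subbotin [9] and to the proximal aiming of Clarke, Ledyaev and Subbotin [10]; see [11] for another near-optimal construction. We borrow their idea of reading the action from a nearby point selected by a sup-convolution. Their aiming rule uses first-order information, so it cannot choose between diffusion coefficients.

**1.1.4. Multiparameter time changes.** Our sharp estimate gives each action its own Brownian motion and its own clock. This representation comes from Kurtz [12] and from Mandelbaum's continuous multi-armed bandits [13]. We use it for a shared state with Lipschitz coefficients and adversarial holding times.

### 1.2. Contributions

- We give a one-dimensional deterministic problem in which every Optimal-BE policy is trapped by any slightly faster clock (Theorem 3.1).
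- We give a problem with smooth dynamics in which the Optimal-PhiBE policy is the worst possible one almost everywhere, for every order, step and discount (Theorem 3.2).
- We construct a robust Optimal-PhiBE policy and bound its regret uniformly over all clocks, at every discount (Theorem 4.4).
- For finite action sets and a large enough discount, we obtain the rate $\sqrt{\Delta t}$ and show that it is optimal (Corollary 4.5 and Proposition 4.6).

### 1.3. Organization

Section 2 gives the setting. Section 3 presents the two counterexamples. Section 4 defines the new policy and states its error bounds. All proofs are in Appendix A.

## 2. The Problem Setting and two existing policies

### 2.1. The control problem

The state $s_t\in\mathbb R^d$ and the return of a control are given by
$$ds_t=b(s_t,a_t)\,dt+\sigma(s_t,a_t)\,dB_t,\qquad J=\mathbb E\int_0^\infty e^{-\beta t}r(s_t,a_t)\,dt,\qquad \beta>0 .$$
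A control is a progressively measurable $\mathcal A$-valued process on a filtered space carrying the Brownian motion $B$. The supremum of $J$ over controls started at $s$ is $V^*(s)$, and $V^*(s)-J$ is the *regret*. We write $\Sigma=\sigma\sigma^\top$ and $\mathcal L^a=b(\cdot,a)\cdot\nabla+\frac12\Sigma(\cdot,a):\nabla^2$. Matrices carry the Frobenius norm.

**Assumption 1.** The set $\mathcal A$ has $m<\infty$ elements. The functions $b,\sigma,r$ are bounded and Lipschitz in $s$.

The Araki–Yamagami inequality [14] implies that Hilbert–Schmidt maps $S,T$ from a Hilbert space to $\mathbb R^d$ satisfy
$$|(SS^*)^{1/2}-(TT^*)^{1/2}|\le\sqrt2\,\|S-T\|_{HS}.\tag{1}$$
Hence $\Sigma^{1/2}$ is Lipschitz. Let $L$ be a common Lipschitz constant of $b$ and $\Sigma^{1/2}$.

### 2.2. Deploying a policy

**Definition 2.1.** A *deployment of mesh $\tau$* of a Borel policy $\pi:\mathbb R^d\to\mathcal A$ is a control of either of the following kinds.

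- *Sampled.* $a_t=\pi(s_{T_j})$ on $[T_j,T_{j+1})$, where $0=T_0\le T_1\le\cdots$ are stopping times with $T_{j+1}-T_j\le\tau$ and $T_j\to\infty$.
- *Continuous.* $a_t=\pi(s_t)$ for almost every $t$.

A continuous deployment need not exist when $\pi$ is discontinuous. Our statements apply to it whenever it does.

### 2.3. Optimal-BE and Optimal-PhiBE

Let $\mathbb E_{s,a}$ denote expectation when $s_0=s$ and the action $a$ is held fixed. With $\gamma=e^{-\beta\Delta t}$, the Optimal-BE is
$$\tilde V^*(s)=\max_a\big\{r(s,a)\Delta t+\gamma\,\mathbb E_{s,a}\tilde V^*(s_{\Delta t})\big\}.$$

For an order $i\ge1$, let $c_1,\dots,c_i$ solve $\sum_jc_jj^k=\mathbf 1_{k=1}$ for $1\le k\le i$. The PhiBE coefficients are
$$\hat b_i=\frac1{\Delta t}\sum_{j=1}^ic_j\,\mathbb E_{s,a}[s_{j\Delta t}-s],\qquad \hat\Sigma_i=\frac1{\Delta t}\sum_{j=1}^ic_j\,\mathbb E_{s,a}\big[(s_{j\Delta t}-s)(s_{j\Delta t}-s)^\top\big].$$
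They are determined by the $\Delta t$-transitions. For a stochastic system, the Optimal-PhiBE of [1] is
$$\beta\hat V_i^*=\max_a\big\{r+\hat b_i\cdot\nabla\hat V_i^*+\tfrac12\hat\Sigma_i:\nabla^2\hat V_i^*\big\}.$$
An *Optimal-BE policy* or *Optimal-PhiBE policy* is a Borel choice of maximizer in the corresponding equation.

## 3. Failure of the greedy policies

### 3.1. Optimal-BE

Fix $\beta>0$ and an integer $N\ge3$. Put $\mu=\beta/N$ and $\lambda=8N^2\beta$. Consider $ds_t=a_t\,dt$ on $\mathbb R$, with $\mathcal A=\{0,1,-N\}$ and
$$r(s,0)=g(s):=\big(e^{-\mu s}(2-\lambda|s|)-1\big)_+,\qquad r(s,1)=0,\qquad r(s,-N)=-1 .$$
The agent is paid for resting near the origin. The problem satisfies Assumption 1 and does not depend on $\Delta t$.

**Theorem 3.1.** *For all sufficiently small $\Delta t$, every Optimal-BE policy and every initial state with $0.15\le\mu s\le0.2$ satisfy the following.*

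*(a) The deployment on the grid $T_j=j\Delta t$ has return at least $1/(2\beta)$.*

*(b) Every deployment of mesh $(1-2/N)\Delta t$ has return at most $0$.*

For $N=200$, the holding time is shortened by only one percent. The discrete policy first takes small steps away from the target, so that its later large steps will land accurately. A faster clock interrupts this plan, and the state oscillates forever near its starting point. The reward here is Lipschitz but not $C^1$, and we make no claim about Optimal-BE for smoother rewards.

### 3.2. Optimal-PhiBE

On $\mathbb R^2$, write $\langle s\rangle=(1+|s|^2)^{1/2}$ and $s^\perp=(-s_2,s_1)$. Let $\mathcal A=\{-1,0,1\}$. The actions $\pm1$ leave the state at rest and have rewards $\pm\psi(\langle s\rangle)$. The action $0$ has reward $-1$ and dynamics
$$ds_t=-\frac{s_t}{2\langle s_t\rangle^2}\,dt+\frac{s_t^\perp}{\langle s_t\rangle}\,dB_t ,$$
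which is a Brownian motion on the circle through $s_0$. No action changes $|s|$. Hence $V^*=|\psi(\langle s\rangle)|/\beta$, and the action $0$ is useless.

**Theorem 3.2.** *Let $\beta>0$, $\Delta t>0$ and $i\ge1$ be arbitrary. In both cases below, the Optimal-PhiBE has a unique bounded continuous viscosity solution. Every deployment of its policy has the lowest possible return, $-1/\beta$, from the indicated initial states.*

*(a) For $\psi=\sin$: all states in a neighborhood of the circles $\langle s\rangle=\pi,2\pi,\dots$*

*(b) For the $C^{1,1/2}$ function $\psi(y)=\sum_{k\ge1}10^{-3k}\big(1+\cos(100^ky)\big)$: all states in an open set of full Lebesgue measure.*

*On these sets $\hat V_i^*$ is smooth and the maximizing action is unique.*

All derivatives of $b$ and $\sigma$ are bounded, and so are $r$ and $\nabla r$. For large $\beta$, the example therefore meets the hypotheses of the policy bound in [1, Section 3.3.2], which asserts regret $O(\Delta t^i)$ and allows degenerate diffusion. That bound is false as stated. Its proof doubles the variables and inserts the same action at both points, which is not justified for a discontinuous feedback.

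In the example, $\hat\Sigma_i$ has a small radial component that $\Sigma$ lacks. The policy pays to wait for a radial fluctuation that never comes. Optimal-BE is exactly optimal for this problem, so its failure in Theorem 3.1 has a different cause.

## 4. Robust Optimal-PhiBE

We make two changes. An adversary decides when each action ends, and the action is read at a nearby state.

### 4.1. Definition

**Definition 4.1.** A *surrogate of accuracy $\delta$* is a triple $(\hat b,\hat\sigma,\hat r)$ of bounded functions of $(s,a)$, Lipschitz in $s$, such that
$$|\hat b-b|\le\delta,\qquad|\hat\sigma-\Sigma^{1/2}|\le\delta,\qquad|\hat r-r|\le\delta .$$
No bound on its Lipschitz constants is required.

**Lemma 4.2.** *Let Assumption 1 hold and let $\Delta t\le1$.*

*(a) $(\hat b_1,\hat\Sigma_1^{1/2},r)$ is a surrogate of accuracy $C\sqrt{\Delta t}$.*

*(b) Suppose that $b,\sigma$ have bounded continuous derivatives up to order $2i$. Then, for a suitable constant $C_0$, the triple $\big(\hat b_i,(\hat\Sigma_i+2C_0\Delta t^iI)^{1/2},r\big)$ is a surrogate of accuracy $C\Delta t^{i/2}$.*

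Fix a surrogate and a mesh $\tau>0$. Let $Y$ solve $dY_t=\hat b(Y_t,a)\,dt+\hat\sigma(Y_t,a)\,dB_t$ with $Y_0=y$. For bounded continuous $f$, define
$$\mathcal T^af(y)=\inf_{T\le\tau}\ \mathbb E\Big[\int_0^Te^{-\beta t}\hat r(Y_t,a)\,dt+e^{-\beta T}f(Y_T)\Big],$$
where $T$ ranges over stopping times. In PDE terms, $\mathcal T^af=q(\tau,\cdot)$, where $q(0,\cdot)=f$ and
$$\max\big\{\partial_tq+\beta q-\hat r-\hat b\cdot\nabla q-\tfrac12\hat\sigma\hat\sigma^\top:\nabla^2q,\ \ q-f\big\}=0 .$$

**Definition 4.3 (Robust Optimal-PhiBE).** Start from $w_0\equiv\|\hat r\|_\infty/\beta$ and set
$$w_{n+1}=\max_a\mathcal T^aw_n,\qquad Q(\cdot,a)=\lim_{n\to\infty}\mathcal T^aw_n,\qquad w=\max_aQ(\cdot,a)=\lim_{n\to\infty}w_n .$$
Given $K>0$ and $\theta\in(0,1]$, let $\rho(z)=K(\delta^2+|z|^2)^{\theta/2}$. The *robust policy* is
$$\pi(s)\in\operatorname*{argmax}_a\ \max_{y\in\mathbb R^d}\big\{Q(y,a)-\rho(s-y)\big\},\tag{2}$$
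with ties broken in a fixed order.

The operator $\mathcal T^a$ is monotone and satisfies $\mathcal T^af\le f$. The sequences therefore decrease, and they stay above $-w_0$. Their terms are continuous, so $Q$ is bounded and upper semicontinuous. The inner maximum in (2) is thus attained and Lipschitz in $s$, and $\pi$ is Borel.

### 4.2. Error analysis

Choose $\theta\in(0,1]$ and $K$ such that
$$\theta\big(L+\tfrac12L^2\big)<\beta,\qquad K\ge\frac{2\|r\|_\infty+\operatorname{Lip}(r)}{\beta-\theta(L+L^2/2)} .\tag{3}$$
Such a choice exists for every $\beta>0$, and it requires only upper bounds on the data. One can take $\theta=1$ when $\beta>L+L^2/2$.

Below, $C$ depends only on $d,\beta,\theta,K$ and the bounds on $b,\sigma,r$. The constant $C_m$ may also depend on the number of actions.

**Theorem 4.4.** *Let Assumption 1 and (3) hold, and take a surrogate of accuracy $\delta\in(0,1]$. From every initial state, every deployment of mesh $\tau$ of the policy (2) has regret at most*

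*(a) $C_m\,\delta^\theta$, if $\tau\le\delta^2$;*

*(b) $C\,\delta^\theta$, if $\tau\le\delta^4$.*

A surrogate of accuracy $\delta$ also has every larger accuracy, and the bounds are trivial for $\delta>1$. Lemma 4.2 therefore gives the answer to our question.

**Corollary 4.5.** *Let Assumption 1 hold, with $\beta>L+L^2/2$ and $\Delta t\le1$. There is a deterministic stationary policy, computed from $\hat b_1,\hat\Sigma_1,r$ and bounds on the data, whose regret is at most $C_m\sqrt{\Delta t}$ for every initial state and every deployment of mesh $\Delta t$.*

*Under the smoothness of Lemma 4.2(b), the policy of order $i$ designed for mesh $\tau$ has regret $O(\Delta t^{i/2}+\tau^{1/2})$.*

The dependence on the mesh cannot be improved, even when the model and the clock are known.

**Proposition 4.6.** *For $\beta>0$ and $\tau\in(0,1]$, there is a two-action problem with $b=0$, $\sigma=1$ and $|r|,|\nabla r|\le1$ in which every control that is constant on the intervals $[j\tau,(j+1)\tau)$ has regret at least $c(\beta)\sqrt\tau$.*

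Thus, for finite action sets and a large enough discount, the worst-case order is unchanged when the model is unknown, the clock is adversarial, and the controller has neither memory nor randomness.

**Remark 4.7.** Part (b) of Theorem 4.4 extends to compact $\mathcal A$ when the coefficients are continuous in $a$, uniformly in $s$. Choose a finite subset whose coefficients match those of every action within $\delta$. By Lemma A.1 and Itô's formula, restricting to this subset lowers $V^*$ by at most $C\delta^\theta$. We do not claim that the exponents are sharp for compact action sets or for $\theta<1$. We also do not analyze the numerical error in computing $Q$.

## Appendix A. Proofs

### A.1. Proof of Theorem 3.1

Write $h=\Delta t$ and $v=(1-\gamma)\tilde V^*/h$, and let $\tilde\pi$ be an Optimal-BE policy. Then $v$ is the largest value of $(1-\gamma)\sum_j\gamma^jr(s_{jh},a_{jh})$ over action sequences, and following $\tilde\pi$ attains it. The reward is constant during each hold, so the grid deployment has return $v/\beta$.

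Consider $p$ steps to the right, then $n$ steps to the left, then rest forever. This sequence has value
$$\gamma^p\big[\gamma^n\big(1+g(s+ph-nNh)\big)-1\big].$$
We have $\gamma^n=e^{-\mu nNh}$ and $e^{\mu z}(1+g(z))=\max\{e^{\mu z},2-\lambda|z|\}$. For $s\ge0$, the maximum over $n$ is therefore
$$f_p(s)=\gamma^p\Big(e^{-\mu(s+ph)}\big(2-\lambda D(s+ph)\big)-1\Big)_+,\qquad D(s)=\operatorname{dist}(s,Nh\mathbb Z).$$

Let $I=\{0.1\le\mu s\le0.25\}$. On $I$ we have $g=0$. Since $2e^{-1/4}-1>1/2$, we also have $v\ge f_0\ge1/2$ on $I$ for small $h$. This proves (a).

Fix $s\in I$. Because $v(s)>0=g(s)$, the sequence generated by $\tilde\pi$ rests eventually, but not at its first step. Once it rests, it rests forever. Exchanging a left step with an immediately following right step preserves the final position and strictly increases the value. The sequence therefore has the form above, with $p$ maximizing $f_p(s)$. In particular, $\tilde\pi(s)=1$ if $p\ge1$, and $\tilde\pi(s)=-N$ if $p=0$.

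*Left zones.* Suppose $D(s)\le h/2$. Then $D(s+ph)\ge D(s)$, so $f_p\le\gamma^pf_0<f_0$ for $p\ge1$. Hence $\tilde\pi(s)=-N$.

*Right zones.* Suppose $D(s)\ge(\frac12+\frac1{2N})h$. Some $1\le p<N$ has $D(s+ph)\le h/2$. Since $2(\beta+\mu)N<\lambda/(2N)$,
$$f_p(s)\ge e^{-\mu s}\big(2-\tfrac12\lambda h-2(\beta+\mu)Nh\big)-1>f_0(s).$$
Hence $\tilde\pi(s)=1$.

Let $\tau=(1-2/N)h$. Left zones have length $h>\tau$, and right zones have length $(N-1-1/N)h>N\tau$. Choose a right zone to the left of the initial state and a left zone to its right, both within distance $2Nh$ of it. Their convex hull lies in $I$ for small $h$.

A hold moves the state at most $N\tau$ to the left or $\tau$ to the right. It therefore cannot cross either zone outward, and neither can a continuous deployment. The state stays in $I$, where the policy never rests. All rewards are then nonpositive, which proves (b). ∎

### A.2. Proof of Theorem 3.2

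*Step 1: the coefficients.* We have
$$\sum_{j=1}^ic_j(x^j-1)=-\sum_{k=1}^i\frac{(1-x)^k}k,$$
because both sides are polynomials of degree at most $i$ that agree with $\log x$ to order $i$ at $x=1$. Put $G(u)=\sum_{k=1}^i(1-e^{-u})^k/k$.

Under the action $0$, the increment over $j$ steps is $(\cos\vartheta-1)s+(\sin\vartheta)s^\perp$, where $\vartheta=B_{j\Delta t}/\langle s\rangle$. With $u=\Delta t/(2\langle s\rangle^2)$, we have $\mathbb E\cos\vartheta=e^{-ju}$ and $\mathbb E\cos2\vartheta=e^{-4ju}$. It follows that
$$\hat b_i=-\frac{G(u)}{\Delta t}\,s,\qquad\hat\Sigma_i=\frac{4G(u)-G(4u)}{2\Delta t}\,ss^\top+\frac{G(4u)}{2\Delta t}\,s^\perp(s^\perp)^\top .$$
The derivative $G'(u)=1-(1-e^{-u})^i$ is positive and strictly decreasing. Hence $\hat\Sigma_i$ is positive definite for $s\ne0$.

The two numerators in $\hat\Sigma_i$ equal $u^{i+1}$ and $u$, respectively, times smooth positive functions on $[0,\Delta t/2]$. So $\hat\Sigma_i$ has a bounded Lipschitz square root. Standard viscosity theory [16] gives a unique bounded continuous solution of
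$$\beta\hat V=\max\big\{\varphi(\langle s\rangle),\,-1+\hat{\mathcal L}\hat V\big\},\qquad\varphi=|\psi|,\quad\hat{\mathcal L}=\hat b_i\cdot\nabla+\tfrac12\hat\Sigma_i:\nabla^2 .$$

On the open set $\Omega=\{s\ne0:\beta\hat V>\varphi(\langle s\rangle)\}$, the equation is linear and elliptic with smooth coefficients. There $\hat V$ is smooth and $0$ is the only maximizing action. From any centered circle contained in $\Omega$, every deployment thus uses the action $0$ forever and earns $-1/\beta$. This is the lowest possible return, since $|\psi|\le1$. The union of these circles is open.

*Step 2: a criterion.* We claim that the circle $\langle s\rangle=y>1$ lies in $\Omega$ whenever
$$\limsup_{t\downarrow0}\frac{\varphi(y+t)+\varphi(y-t)-2\varphi(y)}{t^2}=+\infty.\tag{4}$$
The function $U=\beta\hat V$ satisfies $U\ge\varphi(\langle\cdot\rangle)$, and $\hat{\mathcal L}U\le C$ in the viscosity sense. Suppose that $U(s_0)=\varphi(y)$ at a point of the circle.

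Given $M>0$, choose $t<\min\{1/M,(y-1)/2\}$ for which the quotient in (4) exceeds $M$. Let $P$ be the quadratic with $P''=M$ and $P(y\pm t)=\varphi(y\pm t)$. Then $P(y)>\varphi(y)$, and $|P'|\le\operatorname{Lip}(\varphi)+1$ on $[y-t,y+t]$.

The function $U-P(\langle\cdot\rangle)$ is nonnegative on the boundary of the annulus $|\langle s\rangle-y|\le t$ and negative at $s_0$. At an interior minimum,
$$C\ge\hat{\mathcal L}\big[P(\langle\cdot\rangle)\big]=\tfrac M2\,\nabla\langle s\rangle^\top\hat\Sigma_i\nabla\langle s\rangle+P'\,\hat{\mathcal L}\langle s\rangle\ge cM-C',$$
where $c>0$ and $C'$ do not depend on $M$. This is impossible for large $M$.

*Step 3: the two rewards.* In case (a), condition (4) holds at the multiples of $\pi$.

In case (b), $\varphi=\psi$. Suppose $\cos(100^ky)\le-1/2$, and take $t=\pi100^{-k}$ in (4). The terms of the series with index $j>k$ contribute zero. The $k$-th term contributes at least $2\cdot10^k/\pi^2$. The earlier terms contribute at most $\sum_{j<k}10^j<10^k/9$ in absolute value. The quotient thus exceeds $(2/\pi^2-1/9)10^k$, and $2/\pi^2>1/9$.

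By Borel's theorem on normal numbers, almost every $y$ admits infinitely many such $k$. So (4) holds almost everywhere. ∎

### A.3. Proof of Lemma 4.2

(a) Fix $a$, write $h=\Delta t$, and let $X^s$ be the solution started at $s$. On bounded time intervals,
$$\mathbb E|X^s_t-s|^2\le Ct,\qquad\mathbb E|X^s_t-X^{s'}_t|^2\le C|s-s'|^2 .$$
The claims about $\hat b_1=h^{-1}\int_0^h\mathbb E\,b(X^s_t,a)\,dt$ follow. For $\xi^s=(X^s_h-s)/\sqrt h$, the Itô isometry gives
$$\mathbb E\big|\xi^s-\sigma(s,a)B_h/\sqrt h\big|^2\le Ch,\qquad\mathbb E|\xi^s-\xi^{s'}|^2\le C|s-s'|^2 .$$
A random vector $\xi$ defines a map $Sf=\mathbb E[\xi f]$ on $L^2$, with $SS^*=\mathbb E\,\xi\xi^\top$ and $\|S\|_{HS}^2=\mathbb E|\xi|^2$. The claims about $\hat\Sigma_1^{1/2}$ now follow from (1).

(b) The coefficients $\hat b_i,\hat\Sigma_i$ are linear combinations of first-order coefficients with steps $jh$. They are therefore bounded and Lipschitz.

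Let $f(x)=x-s$ or $f(x)=(x-s)(x-s)^\top$. Then $|(\mathcal L^a)^{i+1}f(x)|\le C(1+|x-s|)$. By Dynkin's formula, $t\mapsto\mathbb Ef(X^s_t)$ has a derivative of order $i+1$ that is bounded on $[0,i]$, uniformly in $s$. Taylor's formula and the definition of the $c_j$ give
$$|\hat b_i-b|+|\hat\Sigma_i-\Sigma|\le C_0h^i .$$
Hence $\hat\Sigma_i+2C_0h^iI\succeq C_0h^iI$, and its square root is Lipschitz. That root is within $Ch^{i/2}$ of $\Sigma^{1/2}$, because the matrix square root is $\frac12$-Hölder. ∎

### A.4. Proof of Theorem 4.4

After enlarging the probability space, any controlled process can be written with the diffusion coefficient $\Sigma^{1/2}$. We therefore assume $\sigma=\Sigma^{1/2}$ from now on. The theorem follows at once from the last three of the following lemmas, and the first is used to prove them.

**Lemma A.1.** *We have $|\nabla\rho|+|\nabla^2\rho|\le C\delta^{\theta-2}$. Let $x,y,e\in\mathbb R^d$ and $a\in\mathcal A$, and put $v=b(x,a)-\hat b(y,a)$ and $\Gamma=\sigma(x,a)-\hat\sigma(y,a)$. At the point $z=x+e-y$,*
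$$v\cdot\nabla\rho+\tfrac12\Gamma\Gamma^\top:\nabla^2\rho-\beta\rho+|r(x,a)-\hat r(y,a)|\le C\delta^{\theta-2}(\delta^2+|e|^2).$$

**Lemma A.2.** *Every deployment of mesh $\tau$ of the policy (2), started at $x$, has return at least $w(x)-C\delta^\theta$.*

**Lemma A.3.** *If $\tau\le\delta^2$, then $V^*\le w+C_m\delta^\theta$.*

**Lemma A.4.** *If $\tau\le\delta^4$, then $V^*\le w+C\delta^\theta$.*

We use standard facts about optimal stopping with bounded continuous data [15, Chapter I]. The function $\mathcal T^af$ is continuous. The infimum is attained when $(t,Y_t)$ first enters a fixed closed set. It does not decrease if one allows stopping times of a larger filtration in which $B$ is a Brownian motion. These facts have two consequences.

First, let $T\le\tau$ be a stopping time of any such filtration. Taking $f=w_n$ and letting $n\to\infty$ gives
$$\mathbb E\Big[\int_0^Te^{-\beta t}\hat r(Y_t,a)\,dt+e^{-\beta T}w(Y_T)\Big]\ge Q(y,a).\tag{5}$$

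Second, fix $n$ and run the surrogate with actions chosen at the decision times in any adapted way. For $j\le n$, end the $j$-th hold at the optimal time for $\mathcal T^aw_{n-j}$, where $a$ is the current action. Let all later holds last $\tau$. We call this rule the *$n$-adversary*. Its decision times satisfy $T_j\to\infty$, and
$$M_j=\int_0^{T_j}e^{-\beta t}\hat r(Y_t,a_t)\,dt+e^{-\beta T_j}w_{(n-j)_+}(Y_{T_j})\tag{6}$$
is a bounded supermartingale with $M_0=w_n(Y_0)$. This follows from $\mathcal T^aw_{n-j}\le w_{n-j+1}$ for $j\le n$, and from $\hat r\le\beta w_0$ afterwards.

### A.5. Proof of Lemma A.1

Put $\omega=(\delta^2+|z|^2)^{1/2}\ge\delta$ and $c=\delta+|e|$. Then $|\nabla\rho|\le K\theta\omega^{\theta-1}$, and the eigenvalues of $\nabla^2\rho$ have modulus at most $K\theta\omega^{\theta-2}$. This proves the first claim. Moreover,
$$|v|,|\Gamma|\le L\omega+Cc,\qquad|r(x,a)-\hat r(y,a)|\le\big(2\|r\|_\infty+\operatorname{Lip}(r)\big)\omega^\theta+Cc .$$
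By (3), the terms proportional to $\omega^\theta$ have a nonpositive sum. The remaining terms are at most
$$C\big(c\,\omega^{\theta-1}+c^2\omega^{\theta-2}+c\big)\le C\delta^{\theta-2}c^2 .\qquad∎$$

### A.6. Proof of Lemma A.2

Let $W(x)=\max_{y,a}\{Q(y,a)-\rho(x-y)\}$. This function is bounded, and $W\ge w-K\delta^\theta$. For $a=\pi(x)$, choose $y$ as a Borel function of $x$ with $W(x)=Q(y,a)-\rho(x-y)$.

Take any control started at $x$ and a stopping time $T\le\tau$. Run $Y$ from $y$ with the constant action $a$ and the same Brownian motion. Then
$$W(s_T)\ge w(Y_T)-\rho(s_T-Y_T).$$
Apply (5) to the first term and Itô's formula to $e^{-\beta t}\rho(s_t-Y_t)$. When $a_t=a$, use Lemma A.1 with $e=0$. When $a_t\ne a$, use the derivative bounds on $\rho$. This gives
$$W(x)\le\mathbb E\Big[e^{-\beta T}W(s_T)+\int_0^Te^{-\beta t}\big(r(s_t,a_t)+C\delta^\theta+C\delta^{\theta-2}\mathbf 1_{a_t\ne a}\big)\,dt\Big].$$

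Apply this inequality conditionally at each time of a schedule $(T_j)$ of mesh $\tau$, and sum. Writing $[t]$ for the last schedule time not exceeding $t$, we obtain
$$J\ge W(x)-C\delta^\theta-C\delta^{\theta-2}\,\mathbb E\int_0^\infty e^{-\beta t}\mathbf 1\{a_t\ne\pi(s_{[t]})\}\,dt .\tag{7}$$
For a sampled deployment, use its own schedule. The last term then vanishes.

For a continuous deployment, use the schedules $\{0\}\cup(u+\eta\mathbb N_0)$ with $\eta\le\tau$, and average (7) over $u\in(0,\eta)$. The averaged expectation is at most
$$\eta+\frac1\eta\int_0^\eta\mathbb E\int_\eta^\infty e^{-\beta t}\mathbf 1\{\pi(s_t)\ne\pi(s_{t-v})\}\,dt\,dv .$$
It tends to zero with $\eta$, by continuity of translations in $L^1_{\rm loc}$ and dominated convergence. ∎

### A.7. Proof of Lemma A.3

Constants in this proof may depend on $m$. Fix $x$ and $n$. Let $\alpha$ be a control that is constant on the steps $[k\varepsilon,(k+1)\varepsilon)$, where $\varepsilon\le\tau$, and that is a function of the past of its driving Brownian motion. Such controls approximate $V^*(x)$ as $\varepsilon\to0$, by [6, 7] and truncation of the horizon. It suffices to show that the return $J$ of $\alpha$ is at most $w_n(x)+C\delta^\theta$.

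We call $\alpha$ the *target*. We construct a *player* who imitates the target against the $n$-adversary. Noise produced by holding an action too long is stored until the target next uses that action.

*Step 1: two readers of the same noise.* Take independent Brownian motions $B^a$, one for each action. A *reader* repeatedly selects an action, as a function of what it has read. It then reads the next unread piece of the corresponding $B^a$, up to a bounded stopping time.

By induction and the strong Markov property, the unread increments remain independent Brownian motions, independent of what has been read. The concatenated pieces therefore form a Brownian motion in the reader's own filtration.

The target reads pieces of length $\varepsilon$. Let $s_t$ be its state under the true dynamics, started at $x$, and let $\ell_a(t)=\int_0^t\mathbf 1\{\alpha_v=a\}\,dv$.

The player reads the same $B^a$ from their beginnings. At each decision time, it finds the first target step whose noise it has not yet read completely, and selects that step's action. This action depends only on the earlier target steps, which the player has read. The player drives the surrogate state $Y$ from $x$, and the $n$-adversary ends its holds. Write $a_t$ for its action and $u_a(t)=\int_0^t\mathbf 1\{a_v=a\}\,dv$. By (6),
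$$\mathbb E\int_0^\infty e^{-\beta t}\hat r(Y_t,a_t)\,dt\le w_n(x).\tag{8}$$

Let $t^*$ be the starting time of the target step found at the player's last decision up to time $t$. The player knows the target's path up to $t^*$, and
$$\ell_a(t^*)\le u_a(t)\le\ell_a(t^*)+2\tau,\qquad t^*\le t\le t^*+2m\tau .\tag{9}$$
The lower bound on $u_a$ holds because all earlier target steps have been read. For the upper bound, the latest hold of $a$, if there is one, began with $u_a<\ell_a(t^*)+\varepsilon$ and lasted at most $\tau$. Summing over $a$ gives the bounds on $t$.

*Step 2: coefficients known to both readers.* Divide the time axis of $B^a$ into blocks $[j\tau,(j+1)\tau)$, $j\ge0$. Put
$$S_{a,j}=\inf\{t\ge0:\ell_a(t)\ge(j-2)\tau\}.$$
When this time is finite, give block $(a,j)$ the *label* $s_{S_{a,j}}$.

If the target reads this block at time $t$, then $S_{a,j}\le t\le S_{a,j+3}$. If the player reads it at time $t$, then $S_{a,j}\le t^*\le S_{a,j+3}$ by (9). Each reader therefore knows the label of the block it is reading. Denote the current labels by $\bar z_t$ for the target and $z_t$ for the player.

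Let $\zeta_a(v)$ be the label at position $v$ of $B^a$. For $\mathbf u=(u_a)_a$, define pathwise
$$F(\mathbf u)=x+\sum_a\Big(\int_0^{u_a}b(\zeta_a(v),a)\,dv+\int_0^{u_a}\sigma(\zeta_a(v),a)\,dB^a_v\Big).$$
The integrands are constant on blocks. In the target's filtration, $F(\boldsymbol\ell(t))$ is an Itô process with coefficients $(b,\sigma)(\bar z_t,\alpha_t)$. In the player's filtration, $X_t=F(\mathbf u(t))$ is an Itô process with coefficients $(b,\sigma)(z_t,a_t)$.

*Step 3: the labels are accurate.* Fix $H\ge1$. Let $O_{a,j}$ be the oscillation of $s$ on $[S_{a,j}\wedge H,\,S_{a,j+3}\wedge H]$. The coefficients are bounded, so Doob's inequality gives
$$\mathbb E\,O_{a,j}^2\le CH\,\mathbb E\big[S_{a,j+3}\wedge H-S_{a,j}\wedge H\big].$$
Telescoping yields $\sum_{a,j}\mathbb E\,O_{a,j}^2\le CH^2$. Each reader spends at most time $\tau$ in each block. Hence
$$\mathbb E\int_0^H\big(|s_t-\bar z_t|^2+|s_{t^*}-z_t|^2\big)\,dt\le C\tau H^2.\tag{10}$$

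For $t\le H$, put $t^-=(t-2m\tau)_+$. This time is deterministic, and $t^-\le t^*\le t$. Write
$$X_t-z_t=\big[F(\mathbf u(t))-F(\boldsymbol\ell(t^-))\big]+\big[F(\boldsymbol\ell(t^-))-s_{t^-}\big]+\big[s_{t^-}-s_{t^*}\big]+\big[s_{t^*}-z_t\big].$$

By (9), $0\le u_a(t)-\ell_a(t^-)\le(2m+2)\tau$. Each of these intervals meets at most $2m+3$ blocks. The first bracket is thus bounded pathwise by
$$C\tau+C\sum_a\ \sup_{0\le v\le(2m+2)\tau}\big|B^a_{\ell_a(t^-)+v}-B^a_{\ell_a(t^-)}\big|.$$
These increments are unread by the target at time $t^-$, so they are Brownian. The first bracket therefore has second moment at most $C\tau$.

The second bracket has second moment at most $C\tau H^3$. This follows from (10), the Lipschitz bounds and the Itô isometry in the target's filtration. The third is bounded by $\sup_{v\in[t^-,t]}|s_v-s_{t^-}|$, whose second moment is at most $C\tau$. The fourth is controlled by (10).

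Altogether, $\mathbb E\int_0^H|X_t-z_t|^2dt\le C\tau H^4$. Summing over integers $H$ with weights $e^{-\beta(H-1)}$, we obtain
$$\mathbb E\int_0^\infty e^{-\beta t}\big(|s_t-\bar z_t|^2+|X_t-z_t|^2\big)\,dt\le C\tau.\tag{11}$$

*Step 4: comparison of the rewards.* By (11),
$$J\le\mathbb E\int_0^\infty e^{-\beta t}r(\bar z_t,\alpha_t)\,dt+C\sqrt\tau .$$

The integrals $\int_0^tr(\bar z_v,\alpha_v)\,dv$ and $\int_0^tr(z_v,a_v)\,dv$ are the values of $\sum_a\int_0^{u_a}r(\zeta_a(v),a)\,dv$ at $\boldsymbol\ell(t)$ and at $\mathbf u(t)$. By (9), they differ by at most $4m\tau\|r\|_\infty$ for every $t$. Integration by parts gives the same bound for the discounted integrals over $[0,\infty)$.

Finally, apply Itô's formula to $e^{-\beta t}\rho(X_t-Y_t)\ge0$ in the player's filtration. Use Lemma A.1 at the points $z_t$ and $Y_t$, with $e=X_t-z_t$. Together with (11), this gives
$$\mathbb E\int_0^\infty e^{-\beta t}\big|r(z_t,a_t)-\hat r(Y_t,a_t)\big|\,dt\le\rho(0)+C\delta^{\theta-2}(\delta^2+\tau)\le C\delta^\theta .$$
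These three comparisons and (8) yield $J\le w_n(x)+C\delta^\theta$. The constant does not depend on $n$, $\varepsilon$ or $\alpha$, so the lemma follows. ∎

### A.8. Proof of Lemma A.4

Let $Z(x)=\inf_y\{w(y)+\rho(x-y)\}$, a bounded Lipschitz function. Fix $a,x,y,n$. Run $s$ from $x$ and $Y$ from $y$, with the constant action $a$ and the same Brownian motion.

For a bounded stopping time $S$, let $T$ be the first decision time of the $n$-adversary with $T\ge S$. Then $T\le S+\tau$. Optional stopping in (6), together with $w\le w_j$ for all $j$, gives
$$\mathbb E\Big[\int_0^Se^{-\beta t}\hat r(Y_t,a)\,dt+e^{-\beta S}w(Y_T)\Big]\le w_n(y)+C\tau .$$
We also have $Z(s_S)\le w(Y_T)+\rho(s_S-Y_T)$ and, by Itô's formula,
$$\mathbb E\big[\rho(s_S-Y_T)\mid\mathcal F_S\big]\le\rho(s_S-Y_S)+C\tau\delta^{\theta-2}.$$
Apply Lemma A.1 on $[0,S]$ and take the infimum over $n$ and $y$. Since $\tau\le\delta^4$,
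$$\mathbb E\Big[\int_0^Se^{-\beta t}\big(r(s_t,a)-C\delta^\theta\big)\,dt+e^{-\beta S}Z(s_S)\Big]\le Z(x)+C\delta^{2+\theta}.$$

Let $U_a(x)$ be the supremum of the left side over $S$. Then $Z\le U_a\le Z+C\delta^{2+\theta}$. Since $U_a$ is an optimal stopping value, the process
$$e^{-\beta t}U_a(s_t)+\int_0^te^{-\beta v}\big(r(s_v,a)-C\delta^\theta\big)\,dv$$
is a supermartingale under the action $a$.

We now mollify, as in [8]. Put $Z_a(x)=\inf_y\{U_a(y)+\rho(x-y)\}$. Couple two true processes with the action $a$, and use Lemma A.1 with the true model as its own surrogate. For $|e|\le\delta$, this gives
$$\mathbb E_{x,a}\Big[e^{-\beta t}Z_a(s_t+e)+\int_0^te^{-\beta v}\big(r(s_v,a)-C\delta^\theta\big)\,dv\Big]\le Z_a(x+e).$$
Let $\Phi_a$ be the convolution of $Z_a$ with a standard mollifier of radius $\delta$. Averaging over $e$ and differentiating at $t=0$ yields
$$r(\cdot,a)+\mathcal L^a\Phi_a-\beta\Phi_a\le C\delta^\theta .$$

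The functions $Z_a$ differ from each other by at most $C\delta^{2+\theta}$. Hence the $\Phi_a$ differ by at most $C\delta^\theta$ in $C^2$. A fixed $\Phi_{a_0}$ therefore satisfies the last inequality for all actions, with a larger constant. Itô's formula gives $V^*\le\Phi_{a_0}+C\delta^\theta$. Taking $y=x$ in the two infima shows that $\Phi_{a_0}(x)\le w(x)+C\delta^\theta$. ∎

### A.9. Proof of Proposition 4.6

Take $d=1$, $\mathcal A=\{-1,1\}$ and $r(s,a)=a\sqrt\tau\cos(s/\sqrt\tau)$. The regret of a control is
$$\sqrt\tau\ \mathbb E\int_0^\infty e^{-\beta t}\Big(\big|\cos(s_t/\sqrt\tau)\big|-a_t\cos(s_t/\sqrt\tau)\Big)\,dt .$$
Let $t$ lie in the second half of $[j\tau,(j+1)\tau)$. Given $\mathcal F_{j\tau}$, the action $a_t$ is fixed, and the density of $s_t/\sqrt\tau$ modulo $2\pi$ is bounded below by an absolute positive constant. The nonnegative expression in parentheses therefore has expectation at least $c>0$ at all such times. Integrating over them proves the claim. ∎
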